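# EXPONENTIAL SCHEDULES AGAINST THE BEST COOLING SCHEDULE: ESTIMATES UNIFORM IN THE STATE SPACE

Claude

*Autonomous unpublished manuscript*

Exponential cooling reaches the optimal convergence exponent of simulated annealing when the state space and its communications are fixed and the simulation time tends to infinity. We ask how much a schedule made to measure can gain over it *on one given landscape, in one given time*.

Suppose that some nonincreasing sequence of $N$ temperatures misses the ground states with probability at most $\varepsilon$. We prove that an exponential schedule, started hot enough, misses them with probability at most $60|E|\varepsilon$, where $|E|$ is the number of states. It needs $|E|N$ steps, up to factors logarithmic in $1/\varepsilon$ and in the range of the energies. No constant depends on the communication kernel.

Both factors $|E|$ are necessary, the one in time up to logarithms. On some landscapes two temperatures succeed in time polynomial in $\ln|E|$, while every exponential schedule of at most $|E|$ steps fails, from the worst initial state, with probability bounded below.

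Such gains require leaving equilibrium. If the kernel is lazy and the competing schedule stays within $\varepsilon$ of the Gibbs law at every temperature down to the last, the exponential schedule loses only polylogarithmic factors. This gives a necessary and sufficient condition for lazy annealing to follow equilibrium in polynomial time, to every inverse polynomial accuracy.

**Contents**

Introduction
1. The state of the art
2. A comparative point of view on cooling schedules
3. Description of the model
4. Estimates with universal constants
5. An upper bound for the efficiency of any schedule
6. A lower bound for the efficiency of exponential schedules
7. Schedules which follow equilibrium
8. Landscapes on which exponential schedules are beaten

Conclusion

**Introduction.** Simulated annealing [12] is usually run with a temperature which is multiplied by a fixed factor at regular intervals. The justification of this habit is due to Catoni [5]. He found the best power of the simulation time at which the probability of failure can decrease, and he showed that suitably tuned exponential schedules reach this power.

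His constants do not depend on the energy or on the schedule, but they depend in an unspecified way on the state space and on the communication kernel. A user who has one landscape and one budget therefore cannot tell from [5] what is lost by taking the exponential schedule instead of the best one. This paper measures that loss.

## 1. The state of the art

Three lines of work bear on the question.

1. For a fixed landscape, Hajek [8] characterized the schedules which converge. Catoni [5] proved that the best probability of missing the ground states in $N$ steps is of order $N^{-1/D}$, where $D$ is the *difficulty*, and that exponential schedules reach this order up to logarithms. Sharper estimates are in [4]. Trouvé [14] and Cot and Catoni [6] extended the theory to nonreversible chains and to piecewise constant schedules. In these works, two schedules are compared through their behaviour as $N\to\infty$.

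2. For growing landscapes there are separation results. Wegener [15] found spanning tree problems on which geometric cooling beats every constant temperature. Blum, Dan and Seddighin [2], in a model where the acceptable states need not be those of optimal energy, deduce from a sample complexity bound that no family of schedules with few parameters can replace the family of all schedules. We know of no earlier bound, uniform in the kernel, on what the best schedule can gain over the exponential one.

3. Annealing is known to follow equilibrium under various conditions: spectral gaps [10], weak Poincaré inequalities [16, 11], finite action [7], and most recently the weak action of He, Jiang, Lei, Wang and Zhang [9]. These are sufficient conditions. Our Proposition 7.3 is a discrete time, dual variant of the weak action bound of [9]. What is new in Section 7 is the converse, Proposition 7.2.

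We borrow several ideas. The "particles bath" and the level $\alpha$ come from [5], and $L^p$ estimates for annealing from [10]. The passage from capacities to quadratic forms is Maz'ya's [13]; it was applied to annealing in [16]. The removal of a small exceptional set at one fixed temperature appears in [9]. Intervals of inverse temperature of relative length about $1/\ln|E|$ are used in [1].

## 2. A comparative point of view on cooling schedules

We allow the competitor to know the whole landscape, to choose any nonincreasing sequence of $N$ temperatures, and to start from the uniform law. We then look for an exponential schedule which does nearly as well.

The first answer holds on every landscape. If the competitor misses the ground states with probability $\varepsilon$, any exponential schedule which starts hot enough and has rate

$$\xi\le \frac{1}{256\,|E|\,N\ln^2(1/\varepsilon)}$$

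eventually misses them with probability at most $60|E|\varepsilon$ (Theorem 6.1). There is a version for positive energy levels, with a loss in the exponent of $\varepsilon$.

The proof does not use cycles. It goes through a quantity $\Psi(t)$, the *frozen mass*, which is a finite time substitute for the difficulty. No schedule can avoid losing the frozen mass, and the exponential schedule loses little else. For a fixed landscape with $D>0$, the frozen mass has order $t^{-1/D}$, so the exponent of [5] is recovered, with one logarithm more.

The second answer concerns lazy kernels and competitors which remain close to the Gibbs law in total variation at all temperatures. Against them, powers of logarithms replace both factors $|E|$ (Theorem 7.1). No mixing assumption is made.

The third answer is that in general neither factor $|E|$ can be improved, up to logarithms for the one in time (Theorem 8.1). In our examples, entropy holds the chain back until an intermediate temperature. If it is released at that temperature, it may fall into a trap. A good schedule has to jump over this range and then wait at a lower one, which no exponential schedule can do.

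## 3. Description of the model

An energy landscape consists of a finite set $E$ with $|E|\ge2$, a symmetric irreducible Markov kernel $q$, and a function $U\ge0$ with $\min U=0$. It is *lazy* if $q(i,i)\ge\frac12$ for all $i$. At inverse temperature $\beta\in[0,\infty]$ the transition kernel is given by

$$p_\beta(i,j)=q(i,j)e^{-\beta(U_j-U_i)^+},\qquad i\ne j,$$

with the convention $\infty\cdot0=0$.

A *cooling schedule* of length $N$ is a sequence $0\le b_1\le\dots\le b_N\le\infty$ of inverse temperatures. The associated chain goes from $X_{n-1}$ to $X_n$ according to $p_{b_n}$. Its probability of failure is

$$M=\max_{i\in E}P(U(X_N)>0\mid X_0=i).$$

An *exponential schedule* is one of the form $\beta_n=Ae^{n\xi}$, with $A>0$ and $\xi\ge0$. We put $\beta_0=A$.

Let $m_\beta(i)=e^{-\beta U_i}$, $Z_\beta=m_\beta(E)\in[1,|E|]$ and $\pi_\beta=m_\beta/Z_\beta$. The kernel $p_\beta$ is reversible for $m_\beta$. Its conductances and Dirichlet forms are

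$$a_\beta(i,j)=q(i,j)e^{-\beta(U_i\vee U_j)},\qquad \mathcal E_\beta(f)=\frac12\sum_{i,j}a_\beta(i,j)(f_i-f_j)^2,\qquad \bar{\mathcal E}_\beta=\mathcal E_\beta/Z_\beta .$$

The entropy of $\pi_\beta$ equals $\beta\pi_\beta(U)+\ln Z_\beta$. Hence

$$\beta\,\pi_\beta(U)\le\ln|E|.\tag{1}$$

Fix a level $\alpha\ge0$ and let $F=\{U\le\alpha\}$. For $S\subset E-F$ and finite $\beta$, the *capacity* $\operatorname{cap}_\beta(S)$ is the minimum of $\mathcal E_\beta(f)$ over the functions equal to $1$ on $S$ and to $0$ on $F$. The minimizer, called the equilibrium potential, takes its values in $[0,1]$. The *frozen mass* at time $t$ is

$$\Psi(t)=\sup\sum_l\big[m_{\gamma_l}(S_l)-t\operatorname{cap}_{\gamma_l}(S_l)\big].\tag{2}$$

The supremum is over all families of disjoint sets $S_l\subset E-F$ and all $\gamma_l\in[0,\infty)$.

The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

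## 4. Estimates with universal constants

The first lemma says that cooling from equilibrium cannot pile up much mass on states of high energy.

**Lemma 4.1.** *If $\beta<\infty$ and $\beta\le b_1\le\dots\le b_n\le\infty$, then*

$$\big(m_\beta p_{b_1}\cdots p_{b_n}\big)(e^{\beta U})\le|E|.$$

**Proof.** The case $\beta=0$ is trivial, and by continuity we may assume $b_n<\infty$. Let $g_n=e^{\beta U}$, $g_{k-1}=p_{b_k}g_k$ and $v_k=e^{-\beta U}g_k$. Write $\|\cdot\|_s$ for the $L^s$ norm under the uniform probability.

For $b\ge\beta$ we have $m_b(g_k^{b/\beta})=\sum_i v_k(i)^{b/\beta}$. Jensen's inequality and the invariance of $m_{b_k}$ therefore give $\|v_{k-1}\|_{b_k/\beta}\le\|v_k\|_{b_k/\beta}$. These norms increase with the exponent, so

$$\|v_0\|_1\le\|v_0\|_{b_1/\beta}\le\|v_1\|_{b_2/\beta}\le\dots\le\|v_n\|_{b_n/\beta}=1 .$$

The quantity to be bounded is $|E|\,\|v_0\|_1$. ∎

The second lemma is the familiar fact that the current through one vertex is at most the total current.

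**Lemma 4.2.** *If $f$ is the equilibrium potential of $S$, then for every $i$,*

$$\sum_j a_\beta(i,j)(f_i-f_j)^+\le\operatorname{cap}_\beta(S).$$

**Proof.** We may assume $f_i>0$. The set $R=\{f\ge f_i\}$ contains $S$ and does not meet $F$. As $f$ is harmonic outside $S\cup F$,

$$\sum_{x\in R,\,y\notin R}a_\beta(x,y)(f_x-f_y)=\operatorname{cap}_\beta(S).$$

All terms are nonnegative, and those with $x=i$ form the sum in the statement. ∎

The third lemma gives each state an inverse temperature at which it freezes. The states which are not yet frozen communicate quickly with $F$.

**Lemma 4.3.** *For every $t>0$ there are numbers $\phi_i\in[0,\infty]$, $i\notin F$, such that $\sum_{i\notin F}e^{-\phi_iU_i}\le2\Psi(t)$ and, for every finite $\beta$ and every $f\ge0$ vanishing on $F$,*

$$\sum_{i\notin F:\ \phi_i>\beta}m_\beta(i)f_i^2\le32\,t\,\mathcal E_\beta(f).\tag{3}$$

**Proof.** We remove sets from $E-F$ one after another. At stage $l$, let $\gamma_l$ be the least $\beta\ge0$ at which some nonempty set $S_l$ of remaining states satisfies $m_\beta(S_l)\ge2t\operatorname{cap}_\beta(S_l)$. Remove $S_l$ and put $\phi_i=\gamma_l$ on it. When no such $\beta$ exists, put $\phi_i=\infty$ on what remains. The first assertion follows from (2).

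The sequence $\gamma_l$ is nondecreasing. Hence every subset $S$ of $G=\{\phi>\beta\}$ satisfies $m_\beta(S)\le2t\operatorname{cap}_\beta(S)$.

For $k\in\mathbb Z$ let $f^k=(f-2^k)^+\wedge2^k$. These are nondecreasing functions of $f$ with sum $f$, so $\sum_k\mathcal E_\beta(f^k)\le\mathcal E_\beta(f)$. The set $G\cap\{2^{k+1}\le f<2^{k+2}\}$ has capacity at most $4^{-k}\mathcal E_\beta(f^k)$. It therefore contributes at most $4^{k+2}\cdot2t\cdot4^{-k}\mathcal E_\beta(f^k)$ to the left side of (3). Sum over $k$. ∎

## 5. An upper bound for the efficiency of any schedule

Each decrease of the temperature leaves some mass in excess of the new equilibrium. We regard this mass as particles released from a bath. Those released in a set of small capacity have no time to reach $F$.

**Theorem 5.1.** *For every cooling schedule of length $N$, started from the uniform law,*

$$P(U(X_N)>\alpha)\ge\frac{\Psi(|E|N)}{|E|}.$$

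**Proof.** Put $b_0=0$, $b_{N+1}=\infty$ and $Q_k=p_{b_k}$. For finite $\gamma\ge0$ and $0\le k\le N$, let

$$\nu_k^\gamma=m_{b_k\vee\gamma}-m_{b_{k+1}\vee\gamma}.$$

Then $0\le\nu_k^\gamma\le\nu_k^0$, and $\nu^\gamma_k=0$ unless $b_{k+1}>\gamma$. Since $m_bp_b=m_b$, the following sum telescopes:

$$\sum_{k=0}^n\nu_k^\gamma Q_{k+1}\cdots Q_n=m_\gamma\,p_{b_1\vee\gamma}\cdots p_{b_n\vee\gamma}-m_{b_{n+1}\vee\gamma}.\tag{4}$$

Fix $S\subset E-F$, let $f$ be its equilibrium potential at $\gamma$, and put

$$\rho_n=\sum_{k=0}^n(\mathbf 1_S\nu_k^\gamma)Q_{k+1}\cdots Q_n .$$

By (4) and Lemma 4.1, $\rho_n(e^{\gamma U})\le|E|$. As $\sum_k\nu_k^\gamma(S)=m_\gamma(S)$ and $f=1$ on $S$,

$$\rho_N(f)=m_\gamma(S)-\sum_{n=1}^N\rho_{n-1}(f-Q_nf).$$

If $\rho_{n-1}\ne0$, then $b_n>\gamma$, so $Q_n(i,j)\le p_\gamma(i,j)=e^{\gamma U_i}a_\gamma(i,j)$ for $i\ne j$. Lemma 4.2 then gives $f-Q_nf\le e^{\gamma U}\operatorname{cap}_\gamma(S)$. Consequently

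$$\rho_N(E-F)\ge\rho_N(f)\ge m_\gamma(S)-|E|N\operatorname{cap}_\gamma(S).$$

Now take disjoint sets $S_l$ and inverse temperatures $\gamma_l$. We have $\sum_l\mathbf 1_{S_l}\nu_k^{\gamma_l}\le\nu_k^0$. By (4) with $\gamma=0$, the sum of the corresponding measures $\rho_N$ is at most $m_0Q_1\cdots Q_N$. This last measure is $|E|$ times the law of $X_N$. ∎

**Remark.** Let $\alpha=0$ and fix the landscape. Let $U_i+H_i$ be the least height of a path from $i$ to $F$. The difficulty of [5] is $D=\max_{i\notin F}H_i/U_i$; assume $D>0$. It is classical that $\operatorname{cap}_\beta(\{i\})$ has order $e^{-\beta(U_i+H_i)}$.

Taking in (2) a single state with $H_i=DU_i$ shows that $\Psi(t)$ is at least of order $t^{-1/D}$. Conversely, suppose a term of (2) is positive, and let $i$ be the lowest state of $S_l$. Then $|E|e^{-\gamma_lU_i}>t\operatorname{cap}_{\gamma_l}(\{i\})$, so $e^{-\gamma_lU_i}=O(t^{-1/D})$. Thus $\Psi(t)$ has order $t^{-1/D}$.

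## 6. A lower bound for the efficiency of exponential schedules

**Theorem 6.1.** *Let $0<\varepsilon<1$. Assume that some cooling schedule of length $N\ge1$, started from the uniform law, satisfies $P(U(X_N)>\alpha)\le\varepsilon$. Consider an exponential schedule with*

$$A\max U\le1,\qquad 0<\xi\le\frac1{256\,|E|\,N\ln^2(1/\varepsilon)}.$$

*Then for every $u>\alpha$, every initial law and every $n$ such that $\beta_n\ge u^{-1}\ln(1/\varepsilon)$,*

$$P(U(X_n)\ge u)\le60\,|E|\,\varepsilon^{1-\alpha/u}.\tag{5}$$

Take $\alpha=0$, let $u$ be the least positive energy, and choose $A$ and $\xi$ as large as allowed. For $\varepsilon\le e^{-2}$ we obtain $M\le60|E|\varepsilon$ after at most

$$C\,|E|\,N\,\ln^2(1/\varepsilon)\,\ln\!\Big(\frac{\max U}{u}\ln(1/\varepsilon)\Big)$$

steps.

By Theorem 5.1, the hypothesis implies $\Psi(|E|N)\le|E|\varepsilon$. It is therefore enough to prove the following proposition.

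**Proposition 6.2.** *Let $t\ge1$, $0<\varepsilon<1$ and $L=\ln(1/\varepsilon)$. If $\Psi(t)\le|E|\varepsilon$, $A\max U\le1$ and $0<\xi\le1/(256\,tL^2)$, then (5) holds for the same $u$, initial laws and times.*

The idea is to give up all the mass released on frozen states. The mass released elsewhere returns to $F$ so quickly that it hardly raises the density with respect to $m_\beta$.

**Proof.** We may assume $60|E|\varepsilon<1$, so that $L\ge1$ and $|E|\le e^L$. In this proof $m_n$ and $p_n$ stand for $m_{\beta_n}$ and $p_{\beta_n}$, $\|\cdot\|_n$ is the norm of $L^2(m_n)$, and $\mu_n$ is the law of $X_n$.

*The frozen states.* Take the numbers $\phi_i$ of Lemma 4.3 and replace them by $\phi_i\wedge(L/U_i)$. Inequality (3) remains true, and $\sum_i e^{-\phi_iU_i}\le3|E|\varepsilon$. Split $E-F$ into

$$G_n=\{\phi>\beta_n\},\qquad J_n=\{\phi\le\beta_n\}.$$

If $i\in J_k$, then $\beta_{k-1}\ge(1-\xi)\phi_i$, so $m_{k-1}(i)\le e^{\xi L}e^{-\phi_iU_i}$. Hence

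$$\sum_{k\ge1}(m_{k-1}-m_k)(J_k)\le4|E|\varepsilon.\tag{6}$$

*A majorant.* Let $V_n=(\beta_n-\beta_{n-1})U\mathbf 1_{G_n}$. Then $0\le V_n\le\xi L$. Put $h_0=1$ and

$$h_n=1\ \text{ on }F,\qquad h_n=p_n(e^{V_n}h_{n-1})\ \text{ on }E-F .$$

Let $n_*$ be the first $n\ge0$ with $\beta_n\ge L/u$, and let $K=e\,\varepsilon^{-\alpha/u}$. Then $Km_0\ge1$ everywhere, and $Km_n\ge1$ on $F$ for $n\le n_*$. Define measures by $\lambda_0=0$ and

$$\lambda_n=\big[\lambda_{n-1}+K\mathbf 1_{J_n}h_{n-1}(m_{n-1}-m_n)\big]p_n .$$

We claim that

$$\mu_n\le Kh_nm_n+\lambda_n,\qquad n\le n_*.\tag{7}$$

This is true for $n=0$. If it holds for $n-1$, then

$$\mu_{n-1}\le Ke^{V_n}h_{n-1}m_n+\lambda_{n-1}+K\mathbf 1_{J_n}h_{n-1}(m_{n-1}-m_n).$$

Indeed $e^{V_n}m_n=m_{n-1}$ on $G_n$, $V_n=0$ on $J_n$, and $\mu_{n-1}\le1\le Km_n$ on $F$. Applying $p_n$ and using reversibility gives (7) outside $F$. On $F$ it is trivial.

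*An estimate of $h_n$.* Let $s=8L$. Define $g_n$ like $h_n$, with $sV_n$ in place of $V_n$, and put $w_n=g_n-1\ge0$. Jensen's inequality gives $h_n^s\le g_n$. Therefore

$$h_n\le2+2^{1-s}h_n^s\le3+2^{1-s}w_n.\tag{8}$$

Put $\theta=1/(32t)$ and $\Theta_n=\exp(\theta\mathbf 1_{G_n}/2)$. For $f\ge0$ vanishing on $F$, (3) gives

$$m_n(f\,p_nf)=\|f\|_n^2-\mathcal E_{\beta_n}(f)\le\|f\|_n^2-\theta\|\mathbf 1_{G_n}f\|_n^2\le\|\Theta_n^{-1}f\|_n^2 .$$

The operator $R_n=\mathbf 1_{E-F}\Theta_np_n\Theta_n\mathbf 1_{E-F}$ is self-adjoint in $L^2(m_n)$ and has nonnegative entries. Its norm is therefore the supremum of its quadratic form over nonnegative unit vectors, which is at most $1$.

Since $sV_n\le\theta$ and $G_n\subset G_{n-1}$, we have $e^{sV_n}\le\Theta_n\Theta_{n-1}$ and $e^{sV_n}-1\le2sV_n$. Hence

$$\Theta_nw_n\le R_n(\Theta_{n-1}w_{n-1}+2sV_n).$$

As $m_n\le m_{n-1}$, it follows that

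$$\|w_n\|_n\le2s\sum_{k\le n}\|V_k\|_k\le2s\sum_i\int_0^\infty U_ie^{-bU_i/2}\,db\le4s|E| .$$

In particular,

$$w_n\le4s|E|\,m_n^{-1/2}.\tag{9}$$

*End of the proof.* For each state, $\sum_k(m_{k-1}-m_k)m_{k-1}^{-1/2}\le2$. Combining (6) to (9), we obtain $\mu_{n_*}\le3Km_{n_*}+\lambda$, where $\lambda$ is a measure of mass at most

$$K\big(12|E|\varepsilon+24\,s\,2^{-s}|E|^2\big)\le18K|E|\varepsilon .$$

The last inequality uses $|E|\le e^L$ and $192Le^{2L}2^{-8L}\le6$ for $L\ge1$.

By Lemma 4.1, the image of $m_{n_*}$ under the later steps gives $\{U\ge u\}$ a mass at most $|E|e^{-\beta_{n_*}u}\le|E|\varepsilon$. Hence $P(U(X_n)\ge u)\le21K|E|\varepsilon$ for all $n\ge n_*$, and $21e<60$. ∎

## 7. Schedules which follow equilibrium

In this section the landscape is lazy. The spectrum of $p_\beta$ then lies in $[0,1]$, so that

$$\bar{\mathcal E}_\beta(f)\le\pi_\beta(f^2)-\pi_\beta\big((p_\beta f)^2\big).\tag{10}$$

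For a cooling schedule, let $n(\beta)$ be the number of indices $k$ with $b_k\le\beta$. We say that the schedule, with a given initial law, *follows equilibrium within $\varepsilon$ up to $B$* if, for every $\beta\in[0,B]$, the law of $X_{n(\beta)}$ is within $\varepsilon$ of $\pi_\beta$ in total variation.

**Theorem 7.1.** *Let $0<\varepsilon\le1/e$ and $B<\infty$. Assume that on a lazy landscape some cooling schedule of length $N\ge1$ follows equilibrium within $\varepsilon$ up to $B$. Run an exponential schedule from the uniform law, with $\xi>0$, $A\le B$ and $A\max U\le\varepsilon$. Put*

$$K=\ln(N|E|/\varepsilon)\,\ln^2(1/\varepsilon),\qquad\Lambda=1+\ln(B/A).$$

*Then for every $S\subset E$ and every $n$ with $\beta_n\le B$:*

(i) *if $\xi\le1/(KN)$, then $P(X_n\in S)\le2\pi_{\beta_n}(S)+C\Lambda K\varepsilon$;*

(ii) *if $\xi\le\varepsilon/(KN)$, then $|P(X_n\in S)-\pi_{\beta_n}(S)|\le C\Lambda K\varepsilon$.*

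The proof goes through the following property of the inverse temperature $\beta$:

$$|\operatorname{Cov}_{\pi_\beta}(\beta U,f)|\le\delta+\sqrt{\tau\,\bar{\mathcal E}_\beta(f)}\qquad\text{for all }f:E\to[0,1].\tag{11}$$

It says that the energy is almost uncorrelated with every slowly varying function. Such a function is nearly conserved by the competitor's chain. Its Gibbs mean must then be nearly constant in $\beta$, and the covariance is the derivative of this mean.

**Proposition 7.2.** *Under the hypothesis of Theorem 7.1, (11) holds for every $\beta\in(0,B]$, with $\delta=CK\varepsilon$ and $\tau=CK^2\varepsilon N$.*

**Proof.** Put $L=\ln(N|E|/\varepsilon)$, $\Delta=\beta/(L+1)$ and $\beta'=\beta-\Delta=L\Delta$. Let $W=U\wedge\Delta^{-1}$ and $I=\{U>\Delta^{-1}\}$. Then

$$m_{\beta'}(I)\le|E|e^{-L}=\varepsilon/N.$$

By Jensen's inequality and (1), $Z_{\beta'}/e\le Z_x\le Z_{\beta'}$ for $x\in[\beta',\beta]$. Treating separately the edges which meet $I$, we also have, for these $x$,

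$$\bar{\mathcal E}_x(f)\le e\,\bar{\mathcal E}_\beta(f)+\varepsilon/N.\tag{12}$$

*The Gibbs mean of $f$ is almost constant.* Define measures $\nu_x$, for $x\in[\beta',\beta]$, as follows. Start from $\nu_{\beta'}=\pi_{\beta'}$. Let the measure evolve by $d\nu_x/dx=-(U-W)\nu_x$. Whenever $x$ reaches one of the values $b_k\in(\beta',\beta]$, apply $p_{b_k}$, as many times as this value occurs.

The function $Z_{\beta'}\nu_x/m_x$ starts from $1$, grows at rate $W\le1/\Delta$ between steps, and is averaged by each step. It is therefore at most $e$, and so is $h=\nu_x/\pi_x$. The total mass killed is at most

$$e\int_{\beta'}^\beta m_x(U\mathbf 1_I)\,dx\le e\varepsilon.$$

Without killing, $\nu_x$ would be within $2\varepsilon$ of $\pi_x$ in total variation, by the hypothesis at $\beta'$ and at $x$. Hence $\pi_x(|h-1|)\le7\varepsilon$.

Let $\chi=\pi_x(h^2)$. Between steps,

$$\frac{d\chi}{dx}=\pi_x\big[h^2(2W-U-\pi_x(U))\big]\le\pi_x\big[(h^2-1)(W-\pi_x(W))\big]\le\frac{27\varepsilon}\Delta .$$

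If $h_k$ is the density just before the step $b_k$, this step lowers $\chi$ by at least $\bar{\mathcal E}_{b_k}(h_k)$, by (10). Now $\chi$ starts from $1$ and ends above $(1-e\varepsilon)^2\ge1-6\varepsilon$. Therefore

$$\sum_k\bar{\mathcal E}_{b_k}(h_k)\le33\,\varepsilon.$$

The same step changes $\nu(f)$ by at most $\big(\bar{\mathcal E}_{b_k}(h_k)\,\bar{\mathcal E}_{b_k}(f)\big)^{1/2}$. There are at most $N$ steps. The Cauchy–Schwarz inequality and (12) give

$$|\pi_x(f)-\pi_\beta(f)|\le C\omega\quad(\beta'\le x\le\beta),\qquad\omega=\varepsilon+\sqrt{\varepsilon N\bar{\mathcal E}_\beta(f)}.\tag{13}$$

*Its derivative is small.* For $y\in[0,1]$ let

$$\varphi(y)=\pi_\beta\big[(f-\pi_\beta(f))\,e^{y\Delta W}\big].$$

Replacing $W$ by $U$ changes $\varphi(y)$ by at most $m_{\beta'}(I)\le\varepsilon$, and turns it into

$$\frac{Z_{\beta-y\Delta}}{Z_\beta}\big(\pi_{\beta-y\Delta}(f)-\pi_\beta(f)\big).$$

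So $|\varphi|\le C\omega$ on $[0,1]$ by (13).

All derivatives of $\varphi$ are bounded by $e$. Its Taylor polynomial at $0$ of degree $k=\lceil2\ln(1/\varepsilon)\rceil$ thus differs from it by at most $e/(k+1)!\le e\varepsilon$. We use A. A. Markov's inequality [3]: a polynomial of degree $k$ which is bounded by $1$ on $[0,1]$ has its derivative bounded by $2k^2$ there. It gives

$$|\operatorname{Cov}_{\pi_\beta}(\Delta W,f)|=|\varphi'(0)|\le Ck^2\omega .$$

Finally, $\pi_\beta(\Delta(U-W))\le\pi_\beta(e^{\Delta U}\mathbf 1_I)\le\varepsilon$ and $\beta U=(L+1)\Delta U$. This proves (11). ∎

**Proposition 7.3.** *Assume (11) on $[A,B]$, and let $\xi\ln|E|\le1$. Start the exponential schedule from $\pi_A$. For $\beta_n\le B$, put $\lambda=n\xi$ and $\sigma=3\tau\lambda\xi$. Then for every $S\subset E$,*

$$|P(X_n\in S)-\pi_{\beta_n}(S)|\le\sqrt{\sigma\,\pi_{\beta_n}(S)}+3(\lambda\delta+\sigma).$$

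**Proof.** Write $\pi^k=\pi_{\beta_k}$. Let $f_n=\mathbf 1_S$, $f_{k-1}=p_{\beta_k}f_k$, $y_k=\bar{\mathcal E}_{\beta_k}(f_k)$ and $Y=\sum_{k=0}^ny_k$.

For $x\in[\beta_k,\beta_{k+1}]$, (1) gives $Z_{\beta_k}/Z_x\le e$, so that $\bar{\mathcal E}_x(f_k)\le3y_k$. Moreover $\bar{\mathcal E}_x(f_k^2)\le4\bar{\mathcal E}_x(f_k)$. Since $d\pi_x(f)/d\ln x=-\operatorname{Cov}_{\pi_x}(xU,f)$, (11) and the Cauchy–Schwarz inequality give

$$\sum_{k<n}|(\pi^k-\pi^{k+1})(f_k)|\le\lambda\delta+\sqrt{\sigma Y},\qquad\sum_{k<n}|(\pi^k-\pi^{k+1})(f_k^2)|\le\lambda\delta+2\sqrt{\sigma Y}.\tag{14}$$

As $\pi^{k+1}(f_k)=\pi^{k+1}(f_{k+1})$, the first sum bounds $|P(X_n\in S)-\pi^n(S)|$.

By (10), $y_0\le\pi^0(f_0^2)$ and $y_k\le\pi^k(f_k^2)-\pi^k(f_{k-1}^2)$ for $k\ge1$. Summing and using the second inequality of (14), we get

$$Y\le\pi^n(S)+\lambda\delta+2\sqrt{\sigma Y}.$$

Hence $\sqrt Y\le2\sqrt\sigma+\sqrt{\pi^n(S)}+\sqrt{\lambda\delta}$. Substitute this in the first inequality of (14). ∎

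**Proof of Theorem 7.1.** The uniform law is within $A\max U\le\varepsilon$ of $\pi_A$. Apply the two propositions, noting that $\lambda\le\Lambda$ and $K\ge\ln|E|$. We have $\sigma\le C\Lambda K\varepsilon$ in case (i) and $\sigma\le C\Lambda K\varepsilon^2$ in case (ii). ∎

Put $\hat U_\beta=\beta(U-\pi_\beta(U))$.

**Corollary 7.4.** *Consider lazy landscapes and bounds $B$ indexed by an integer $d$. Assume that $\ln|E|$ and $\ln(2+B\max U)$ grow at most polynomially in $d$. The following are equivalent.*

(a) *For every $k$, cooling schedules of polynomial length follow equilibrium within $O(d^{-k})$ up to $B$.*

(b) *The same is true of exponential schedules started from the uniform law.*

(c) *For every $k$, there is a polynomially bounded time $s$ such that $\sup_{\beta\le B}\pi_\beta(|p_\beta^s\hat U_\beta|)=O(d^{-k})$.*

**Proof.** Clearly (b) implies (a).

Assume (a), and let $f=p_\beta^s\mathbf 1\{p_\beta^s\hat U_\beta>0\}$. Then $\pi_\beta(|p_\beta^s\hat U_\beta|)=2\operatorname{Cov}_{\pi_\beta}(\beta U,f)$, and $\bar{\mathcal E}_\beta(f)\le1/s$ by the spectral theorem. Proposition 7.2 gives (c).

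Assume (c). For $f:E\to[0,1]$, write

$$\operatorname{Cov}_{\pi_\beta}(\beta U,f)=\pi_\beta(f\,p_\beta^s\hat U_\beta)+\pi_\beta\big(\hat U_\beta\,(f-p_\beta^sf)\big).$$

The spectral theorem gives $\pi_\beta((f-p^s_\beta f)^2)\le s\,\bar{\mathcal E}_\beta(f)$. The bound $\pi_\beta(\beta U>\ln|E|+x)\le e^{-x}$ gives $\pi_\beta(\hat U_\beta^2)\le(\ln|E|+2)^2$. Thus (11) holds with $\delta=O(d^{-k})$ and a polynomial $\tau$, for every $k$.

Apply Proposition 7.3 with $A\max U$ and $\xi$ sufficiently small powers of $1/d$. Between $\beta_n$ and $\beta_{n+1}$ the Gibbs law moves by at most $\xi\ln|E|$, by (1). Below $A$ it moves by at most $A\max U$. This proves (b). ∎

## 8. Landscapes on which exponential schedules are beaten

**Theorem 8.1.** *Let $d$ be large enough and $|E|=2^{d+1}+3$.*

(i) *For every $N'\ge1$ there is a lazy landscape on $E$, with $\max U\le Cd\ln(2N')$, having the following properties. For each $\varepsilon\in[1/|E|,e^{-2}]$, a cooling schedule with two temperatures and of length at most $C(d^3+d\varepsilon^{-1}\ln(1/\varepsilon))$ has $M\le C\varepsilon$. Every exponential schedule of length at most $N'$ has $M\ge c$.*

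(ii) *For every $\varepsilon\le e^{-d}$ there are a lazy landscape on $E$ and an integer $N$ having the following properties. A cooling schedule with two temperatures and of length $N$ has $M\le C\varepsilon$. Every exponential schedule of length at most $c|E|N/\ln(1/\varepsilon)$ has $M\ge c/\ln\ln(1/\varepsilon)$.*

In (i), the choice $\varepsilon=1/|E|$ shows that the factor $|E|$ in (5) is needed however much extra time is allowed. The choice $\varepsilon=1/d$, $N'=|E|$ separates polynomial time from exponential time. In (ii), the choice $\varepsilon=|E|^{-k}$ with $k$ large shows that a factor of order $|E|/\ln|E|$ in time is needed, even if we accept to lose a fixed power of $|E|$ in probability.

*The landscapes.* Let $\mathcal T$ be the complete binary tree of depth $d$, with root $r$, and let $|i|$ be the depth of the vertex $i$. Add a ground state $o$ with a door $o'$, and a trap $z$ with a door $z'$.

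Put $q=1/8$ on the edges of $\mathcal T$, on $\{o,o'\}$ and on $\{z,z'\}$. Put $q=\eta$ on $\{r,o'\}$ and $\{r,z'\}$. The remaining mass of $q$ is on the diagonal. The energies are

$$U_o=0,\qquad U_i=R+|i|\quad(i\in\mathcal T),\qquad U_{o'}=R+\kappa,\qquad U_{z'}=R+1 .$$

With $L=\ln(1/\varepsilon)$ and $H=2d\ln(2N')$, the parameters are as follows.

- *Landscape I.* $\kappa=\frac12$, $\eta=1/(512d)$, $R=H$ and $U_z=\frac12$.
- *Landscape II.* $\kappa=1/L$, $\eta=\varepsilon/L$, $N'=\lfloor|\mathcal T|/(48\eta)\rfloor$, $R=2LH$ and $U_z=R-H$. There is one more edge, $\{z',o\}$, with $q=1/8$.

Let $J=1+\sum_{j\ge1}e^{-\kappa2^j}$ and $\tau=\lfloor1/(8\eta J)\rfloor$. We have $J\le2$ in landscape I and $J\le C\ln L$ in landscape II. In both, $\tau\ge32d$.

Put $|i|=0$ outside $\mathcal T$. At inverse temperatures at least $2$, the mean increment of $|X_n|$ is at most $-1/12$ on $\mathcal T-\{r\}$, at most $1/24$ at $r$, and zero outside $\mathcal T$. Hence, at such temperatures, the mean times $t_{\mathcal T}$ and $t_r$ spent in $\mathcal T$ and at $r$ before any stopping time satisfy

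$$t_{\mathcal T}\le12d+\tfrac32t_r.\tag{15}$$

**Lemma 8.2.** *There is a universal $c_0>0$ such that, in both landscapes, every cooling schedule of length at most $N'$ with $M<c_0/J$ has three properties:*

(a) $b_1\le2$;

(b) *fewer than $\tau$ of its terms lie in $(2,4]$;*

(c) *more than $2\tau$ of its terms lie in $(2^j,2^{j+1}]$, for some $j\ge2$ with $2^j\le\kappa^{-1}\ln(8N')$.*

**Proof.** Suppose that the chain is in $\{z,z'\}$ and that all remaining inverse temperatures exceed $1/d$. The first move from $z'$ goes to $z$ with probability at least $1/3$. The state $z$ is left with probability at most $N'e^{-H/d}\le1/2$. Therefore

$$\text{the chain then fails with probability at least }1/6.\tag{16}$$

Starting from $z$, we obtain (a).

Now start from the uniform law on $\mathcal T$, and let $n_0$ be the number of terms $b_k\le2$. We claim that

$$P(X_{n_0}\in\mathcal T)\ge3/4.\tag{17}$$

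In landscape I, the pairs $(o',o)$ and $(z',z)$ have the same internal transitions and the same exit probabilities. Up to time $n_0$, their entrance probabilities $\eta e^{-b_k/2}$ and $\eta e^{-b_k}$ differ by a factor at most $e$. Decomposing according to the last entrance and using (16), we get

$$P(X_{n_0}\in\{o,o'\})\le e\,P(X_{n_0}\in\{z,z'\})\le6eM.$$

This gives (17) if $c_0$ is small.

In landscape II, let $\zeta$ be the first exit time from $\mathcal T$. As long as $b_k\le1/d$,

$$P(X_k=i,\ \zeta>k)\le|\mathcal T|^{-1}e^{b_k(d-|i|)},\qquad i\in\mathcal T.$$

This follows by induction, because the right side increases with $b_k$ and is proportional to $m_{b_k}$. An exit during this period thus has probability at most $2e\eta N'/|\mathcal T|\le1/8$.

An exit at a step with $1/d<b_k\le2$ goes to $z'$ with conditional probability at least $e^{-2}/2$. By (16), such an exit has probability at most $12e^2M\le1/8$. This proves (17).

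Suppose that (b) is false. Condition on $X_{n_0}\in\mathcal T$, and stop the chain when it leaves $\mathcal T$ or after $\tau$ more steps. Since $2\eta\tau\le1/4$, we have $t_{\mathcal T}\ge3\tau/4$. By (15), $t_r\ge\tau/2-8d\ge\tau/4$. The chain therefore enters $z'$ with probability at least $\eta e^{-4}\tau/4\ge c/J$. With (16) and (17), this contradicts $M<c_0/J$ when $c_0$ is small.

Suppose that (c) is false. Using (b), the probability of leaving $\mathcal T$ after time $n_0$ is at most

$$2\eta\cdot2\tau\sum_{j\ge1}e^{-\kappa2^j}+\frac{2\eta N'}{8N'}\le\frac12+\frac1{32}.$$

With (17) this gives $M\ge1/3$, again a contradiction. ∎

**Proof of Theorem 8.1.** An exponential schedule which satisfies (a) and (c) crosses the whole interval $(2,4]$. It has at least $\lfloor(\ln2)/\xi\rfloor$ terms there, and at most $\lceil(\ln2)/\xi\rceil$ terms in any interval $(2^j,2^{j+1}]$. This is incompatible with (b) and (c). Hence $M\ge c_0/J$ for every exponential schedule of length at most $N'$.

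It remains to construct the good schedules. Their first phase brings the chain out of $\{z,z'\}$, and their second phase brings it to $o$.

*First phase, landscape I.* Use $\beta=0$ during $Cd^3$ steps. Identifying the vertices of equal depth gives a lazy reversible chain on a tree-shaped graph. In this graph, each vertex is joined to the class of the leaves by at most $d+2$ edges.

For each edge, the stationary mass on the side away from the leaves is at most $\max(20,2/\eta)$ times the stationary flow through the edge. The Cauchy–Schwarz inequality along these paths bounds the relaxation time by $Cd^2$. At the end of the phase, from any initial state, the chain is therefore in $\{z,z'\}$ with probability at most $3/|E|\le3\varepsilon$.

*First phase, landscape II.* Use $\beta=1/H$ during $CL$ steps. The edges $\{r,o'\}$ and $\{r,z'\}$ are used with probability at most $C\eta L=C\varepsilon$. From $o'$, $z$ or $z'$, the chain reaches $o$ within two steps with probability at least $e^{-2}/64$. It leaves $o$ with probability at most $e^{-2L}$ at each step. At the end of the phase it is thus in $\mathcal T\cup\{o\}$ with probability at least $1-C\varepsilon$.

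*Second phase.* Use $\beta=2L$. Start in $\mathcal T\cup\{o',o\}$ and stop on reaching $\{o,z'\}$. The move which follows an entrance into $o'$ goes to $o$ with probability at least $1/2$. The mean number of entrances into $o'$ is therefore at most $2$, that is,

$$\eta e^{-2\kappa L}t_r\le2.$$

The chain stops at $z'$ with probability $\eta e^{-2L}t_r\le2\varepsilon$. The mean time spent at $o'$ is at most $8$, so by (15) the mean stopping time is at most $Ce^{2\kappa L}/\eta$.

By the Markov property, the chain stops within $CLe^{2\kappa L}/\eta$ steps with probability at least $1-\varepsilon$. We take this as the length of the phase. Once at $o$, the chain leaves with probability at most $e^{-2LH}$ at each step, hence with probability at most $\varepsilon$ in all.

Thus $M\le C\varepsilon$ in both landscapes. In landscape I the second phase has length at most $Cd\varepsilon^{-1}L$, which proves (i). In landscape II the total length is $N\le CL/\eta$, so that $N'\ge c|E|N/L$. This proves (ii). ∎

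**Remark.** The obstruction is not peculiar to the exponential formula. Running $(b_k)$ on the energy $\lambda U$ is the same as running $(\lambda b_k)$ on $U$. A schedule which satisfies (c) violates (b) after multiplication by $2^{1-j}$. Hence *every* cooling schedule of length at most $N'$ has $M\ge c_0/J$ for one of the energies $\lambda U$ with $\kappa/\ln(8N')\le\lambda\le1$.

## Conclusion

The optimality of exponential schedules holds in finite time and uniformly in the communication kernel, at a price of order $|E|$ in probability and, up to logarithms, of order $|E|$ in time. Neither price can be lowered in general. By the last remark, no cooling schedule chosen without knowing the scale of the energy avoids them.

For lazy kernels, the price becomes polylogarithmic when the competitor follows equilibrium. A large gain from tuning a cooling schedule therefore requires a departure from the Gibbs law. Whether equilibrium can be followed in polynomial time is decided by the relaxation of a single observable, the energy.

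We have not optimized the logarithmic factors, and we do not claim that the exponent $1-\alpha/u$ in (5) is the best one for $\alpha>0$. Competitors which reheat are outside the scope of these results.
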